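# A Hierarchy of Feedback Rounds in Federated Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated split learning (FSL) lets small devices train a large model, at the price of uploading smashed data and waiting for feedback from the server. Recent methods give the clients an auxiliary network, upload only some batches, and make feedback rare or drop it. This paper proves that no method can obtain these savings together in general. For every $R$, we construct a task that split gradient descent learns exactly with $D$ server-side weights, $R$ feedback messages and $\tilde O(RD^2)$ uploads. The training set has $h\cdot\mathrm{poly}(D)$ samples, where $h$ can be any polynomial in $D$ or even $\exp(D^{\Omega(1)})$. With $R-1$ feedback messages, every protocol needs $h^{1/2-\delta}/\mathrm{poly}(D)$ uploads. With a sufficiently small constant fraction of the $R$ messages, it needs $h^{1-\delta}/\mathrm{poly}(D)$ uploads, which nearly matches sending the whole training set. The bounds allow feedback of any length, any auxiliary network, unlimited computation, superpolynomially many fresh samples, and client storage almost as large as the server-side model. They use no oracle restriction or hardness assumption.

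## I. Introduction

Federated learning (FL) [1] trains a model on data that stays with the clients, and requires each client to hold the whole model. Split learning [2] and federated split learning (FSL) [3] move most of the model to a server. Each training step then involves two transmissions: the client uploads smashed data, and the server returns a gradient.

Auxiliary networks were introduced to break this dependence. Han et al. [4] train the client-side model on a local loss, so that no gradient is returned. In CSE-FSL, Mu and Shen [5] also upload only one batch in every $h$. FSL-SAGE [6] restores occasional feedback in order to align the auxiliary network with the server. These methods aim at small client storage, few uploads and rare feedback, together with the accuracy of end-to-end training.

Their convergence guarantees do not decide whether this aim is attainable. The analysis in [5] treats the client and server objectives separately, and the general bound in [6] contains the error of the auxiliary network. Mu and Shen observe that the need for server gradients obstructs infrequent communication in conventional FSL. Whether a better local training rule could always remove the obstruction is a question about all protocols.

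In this paper, we answer that question in the negative for every number of feedback messages. The contributions are as follows.

- We construct tasks that split gradient descent learns with $R$ feedback messages and a number of uploads that does not grow with $h$.
- We prove that removing even one message forces about $\sqrt h$ uploads, and that removing all but a small constant fraction forces about $h$. The increase can be exponential in a power of the model size.
- The bounds hold for client storage up to $D/\mathrm{polylog}(D)$ bits, even when a sample has only $\mathrm{polylog}(D)$ bits. This is nearly optimal, because $O(D)$ bits make feedback unnecessary.

Section II reviews related works, and Section III defines the protocols. Section IV presents the task and its training procedure. Section V states the results, and Section VI concludes. All proofs are in the appendices.

## II. Related Works

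**Federated split learning (FSL).** Besides [3]–[6], feedback has been replaced by distillation [7], auxiliary networks have been combined with zeroth-order updates [8], and returned gradients have been reused [9]. These works design particular algorithms. We know of no published lower bound on the number of feedback messages that covers arbitrary auxiliary networks and a server with no private data.

**Rounds of interaction.** Pointer chasing gives a round hierarchy in communication complexity [10], [11], and our task contains such a chain of pointers. The classical bounds depend on each party having an input that the other cannot see. Here the clients see all the data, and the server's only advantage is storage. Hiding labels behind a parity was used in [12] to separate interactive from noninteractive private learning.

**Learning with bounded storage.** Memory–sample lower bounds were conjectured in [13] and established for parity learning by Raz [14]. The closest result to ours is due to Garg, Kothari and Raz [15], who show that sparse parities look random to a small-memory observer. We need a different conclusion for two reasons. Our parities are arranged so that gradient descent learns them, in the spirit of staircase functions [16]. Our observer also writes far more information to the server than it can store.

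**Proof techniques.** We split a branching program at the $k$-th variable of a monomial, following Forbes and Kelley [17], and cut time into segments, following Borodin and Cook [18]. The use of Markov's inequality comes from the polynomial method [19]. Removing a signal at a random address follows the hybrid argument of [20].

**Table I. Notations**

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $D$ | Number of server-side weights | $s$ | Client storage in bits |
| $J$ | Number of uploads | $F$ | Number of feedback messages |
| $L$ | Number of server-side tables | $R+1$ | Number of client-side blocks |
| $\theta,\ z$ | Server-side weights and their target | $a,\ x$ | Client-side weights and their target |
| $h=2^N$ | Number of addresses | $\gamma$ | Signal strength |

## III. Federated Split Learning Protocols

### A. The Learning Problem

Samples with labels $y\in\{\pm1\}$ are drawn independently from an unknown member of a known family of distributions. Let $f^*$ be the conditional mean of the label. The excess square risk of a predictor $\hat f$ is $\mathbb E(\hat f-f^*)^2$, where the expectation is over a fresh input.

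### B. Uploads, Feedback and Storage

The *client side* has a state in $\{0,1\}^s$ and reads the samples one at a time. After each sample, it computes a new state and decides whether to upload. Both choices are arbitrary functions of the old state, the sample and the time.

An *upload* reveals the time and the entire new state to the server. The server has unlimited storage and computation. It may answer an upload with *feedback*, which replaces the client state by any string it chooses. At the end, the server outputs an arbitrary predictor. Shared randomness is free.

This form of feedback subsumes a message of any length, since the server can compute the state that the message would produce. It includes gradients and a newly fitted auxiliary network. A scheduled broadcast is covered by placing one extra upload before it.

The model also covers any number of clients that start each round from common weights, train on fresh samples, and average their results. Running these clients one after another requires only the common weights, one client's working memory and a running sum. Aggregation is therefore part of the client side and may be repeated for free. Models that the server inspects count as uploads, and any state that individual clients retain between rounds is added to $s$.

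### C. Challenges

The client side can store many raw samples and encode them in any way it likes. Its uploads, taken together, may be much longer than the whole model. A lower bound must therefore control a transcript that already determines much of the target.

It is also not enough to show that the clients cannot identify the useful data. In private information retrieval [21], a party delivers the useful item in a short message without learning which item it is. We must exclude such behavior without computational assumptions.

## IV. A Task That Needs Every Feedback Message

### A. The Split Network

Fix $\delta\in(0,1/2)$ and integers $L\ge1$, $k\ge36$, $1\le N\le L$ and $1\le R\le k$. Set

$$t=6L^2,\qquad m=512kt,\qquad D=mL=3072kL^3,\qquad h=2^N .$$

Let $\nu\in(0,1/2)$ have binary entropy $\delta/4$ bits, and set

$$\gamma=\frac{2^{-2/\nu}}{k},\qquad \varepsilon=\frac{\gamma^2}{2(R+1)h}.$$

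The server holds $L$ embedding tables $\theta^1,\dots,\theta^L\in\mathbb R^m$. For a list of tokens $u\in[m]^t$, write $\chi_u(\theta^\ell)=\prod_{i=1}^t\theta^\ell_{u_i}$, with the convention $\chi_u(\theta^0)=1$. The client holds blocks $a_0,\dots,a_R\in\mathbb R^N$, and $a_{-1}=(1,\dots,1)$ is fixed.

There are two kinds of input, each with probability $1/2$. All components of an input are uniform and independent.

- A *base input* is $(\ell,j,u)\in[L]\times[m]\times[m]^t$. We call $\ell$ its level and $j$ its index.
- A *routed input* is $(r,p,c,u)\in\{0,\dots,R\}\times\{\pm1\}^N\times[N]\times[m]^t$. We call $r$ its stage and $p$ its address.

The network computes

$$f_{\theta,a}(\ell,j,u)=\theta^\ell_j\,\chi_u(\theta^{\ell-1}),\qquad
f_{\theta,a}(r,p,c,u)=\gamma\,\mathbf 1[p=\operatorname{sign}a_{r-1}]\;a_{r,c}\,\chi_u(\theta^L).$$

A base input passes through the client unchanged. For a routed input, the smashed data consists of $(c,u)$ and the gated activation $\mathbf 1[p=\operatorname{sign}a_{r-1}]\,a_r$.

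A *target* is a pair $z\in\{\pm1\}^{D}$, $x=(x_0,\dots,x_R)\in\{\pm1\}^{(R+1)N}$, with $x_{-1}=a_{-1}$. Labels have conditional mean $f^*=f_{z,x}$. Thus $x_r$ is visible in the stage-$r$ samples only at address $x_{r-1}$, and only after the mask $\chi_u(z^L)$ is removed.

### B. Split Gradient Descent

All weights start at zero, and the loss is $\frac12(f-y)^2$. Let

$$B_0=L\lceil D\ln(40D)\rceil,\qquad B=\lceil2N\gamma^{-2}\ln(40N(R+1))\rceil .$$

**Step 1: server-side training.** The client uploads the first $B_0$ base samples. The server takes one SGD step of size $1$ on each.

Steps 2 and 3 are then run for $r=0,\dots,R$.

**Step 2: smashed data upload.** The client uploads the smashed data and labels of the next $B$ stage-$r$ samples whose gate is open.

**Step 3: feedback and model update.** The server returns the sum $G_r\in\mathbb R^N$ of the $B$ cut-layer gradients. The client sets $a_r$ to the projection of $a_r-G_r/\gamma$ onto $[-1,1]^N$.

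The server can reproduce every client update, so $G_R$ need not be sent. The server outputs $f_{\theta,a}$.

## V. Performance Analysis

### A. Feedback Analysis

Constants in $O(\cdot)$ may depend on $\delta$. We place two limits on a protocol.

**Assumption 1.** The client storage satisfies $s\le kL/4=D/(12288L^2)$.

**Assumption 2.** The client side reads at most $T=2^L$ samples, each once.

Proposition 1 gives the cost of the procedure in Section IV. Proposition 2, the main result, applies to every protocol with less feedback.

**Proposition 1.** *For every target, split gradient descent recovers $(z,x)$ exactly with probability at least $0.9$. It uses $R$ feedback messages, $O(RD^2\log D)$ uploads, $O(hR^2D^2\log D)$ samples and $O(RN+L^2\log D)$ bits of client storage.*

**Proposition 2.** *Let $g\ge1$ be an integer. Consider a protocol under Assumptions 1 and 2 with at most $J$ uploads and at most $F$ feedback messages, where $F+1\le R/g$. Suppose that, for a uniformly random target, its excess risk is below $\varepsilon$ with probability at least $2/3$. Then*

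$$J\ \ge\ \frac{h^{\,1-2^{-g}-\delta}}{D^{7}}. \tag{1}$$

The proofs are in Appendices A and B. With $g=1$, the bound applies as soon as one of the $R$ messages is removed. With $g=\lceil\log_2(1/\delta)\rceil$, the exponent of $h$ is at least $1-2\delta$.

Two choices of parameters show the size of the gap. In both, split gradient descent itself satisfies Assumptions 1 and 2 when $k$ is large and $R=o(k)$.

- *Polynomial data.* Take $L=\lceil\log_2^2k\rceil$ and $h\approx D^C$ for any constant $C$. Samples have polylogarithmic length, and split gradient descent runs in polynomial time. The lower bound holds for $\Omega(D/\log^4D)$ bits of storage and $D^{\Omega(\log D)}$ samples.
- *Exponential data.* Take $L\approx D^{\kappa}$ with $0<\kappa<1/4$, and $N=\lfloor L/2\rfloor$. Removing one message raises the number of uploads from $\mathrm{poly}(D)$ to $\exp(\Omega(D^\kappa))$, even with $\Omega(D^{1-2\kappa})$ bits of storage.

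### B. Communication and Storage Analysis

**Table II. Resources for reaching excess risk below $\varepsilon$**

| Method | Feedback | Client storage | Uploads |
|---|---|---|---|
| Split gradient descent | $R$ | $O(RN+L^2\log D)$ | $O(RD^2\log D)$ |
| Upload every sample | $0$ | $O(L^2\log D)$ | $O(hR^2D^2\log D)$ |
| Train the whole model locally | $0$ | $O(D)$ | $1$ |
| Any protocol, at most $2^L$ samples | $\le R-1$ | $\le D/(12288L^2)$ | $\ge h^{1/2-\delta}/D^7$ |
| Any protocol, at most $2^L$ samples | $\le R/g-1$ | $\le D/(12288L^2)$ | $\ge h^{1-2^{-g}-\delta}/D^7$ |

The second and third rows run the procedure of Section IV entirely on one side. They show that the exponent of $h$ in (1) cannot exceed $1$, and that Assumption 1 is optimal up to a factor $O(L^2)$. A protocol that cuts the feedback by a large constant factor must therefore pay nearly the communication of centralized training or nearly the storage of ordinary FL.

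A large gap is possible only at high accuracy. There are $2^{O(D)}$ targets, so least squares on $O(D/\varepsilon)$ uploaded samples always suffices.

## VI. Conclusions

We have shown that feedback messages in FSL form a strict hierarchy. On an explicit family of tasks, no auxiliary network appreciably smaller than the server-side model can save one message without a large increase in uploads.

The result is a worst-case statement about rare and weak signals, so it is compatible with the empirical gains reported in [5] and [6]. The proof does not cover repeated passes over stored data. It also leaves open whether removing a single message already forces $h^{1-o(1)}$ uploads.

## Appendix A. Proof of Proposition 1

**Server-side weights.** We claim that during Step 1 every weight is either zero or equal to its target. On a base sample the prediction is a product of weights. Count its zero factors with multiplicity.

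- With no zero factor, the prediction equals the label and the gradient vanishes.
- With at least two, every partial derivative of the product vanishes.
- With exactly one, the prediction is zero and only that weight moves. It becomes $y$ times the product of the other factors, which is its target.

This proves the claim. It also shows that, once table $\ell-1$ is correct, any sample with level $\ell$ and index $j$ makes $\theta^\ell_j$ correct. Divide the $B_0$ samples into $L$ equal consecutive groups. The probability that some pair $(\ell,j)$ is missing from group $\ell$ is at most $De^{-\ln(40D)}=1/40$. Otherwise $\theta=z$ after Step 1.

**Client-side weights.** Suppose that $\theta=z$, $a_{r-1}=x_{r-1}$ and $a_r=0$. The predictions in Step 2 and their gradients with respect to $\theta$ are zero. For the $i$-th uploaded sample put $b_i=y_i\chi_{u_i}(z^L)$, whose mean given $c_i$ is $\gamma x_{r,c_i}$. Coordinate $c$ of $-G_r/\gamma$ is the integer $\sum_ib_i\mathbf 1[c_i=c]$. If this integer has the sign of $x_{r,c}$, the projection gives $a_{r,c}=x_{r,c}$.

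For $X=x_{r,c}b_i\mathbf 1[c_i=c]$, we have

$$\min_{\lambda\ge0}\mathbb Ee^{-\lambda X}=1-\frac{1-\sqrt{1-\gamma^2}}{N}\le e^{-\gamma^2/(2N)}.$$

Hence the sign is wrong or zero with probability at most $e^{-B\gamma^2/(2N)}$. A union bound over $(r,c)$ gives failure probability at most $1/40$.

**Resources.** There are $B_0+(R+1)B=O(RD^2\log D)$ uploads. At the correct addresses, collecting them takes $2B_0+2(R+1)^2hB$ samples in expectation. Stopping at $40$ times this number adds failure probability at most $1/40$. The client stores $(R+1)N$ ternary weights, one sample and two counters. ∎

## Appendix B. Proof of Proposition 2

We first show that the law of two consecutive uploads is close to a low-degree polynomial in the label biases. We deduce that this law barely reacts to a signal at a random address, even when the address is encoded elsewhere in the stream. We then remove the signals one phase at a time.

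### A. Preliminaries

Fix the shared randomness to a value for which the success probability is at least $2/3$. The protocol is now deterministic. We may assume $J\le T$. Put

$$K=2^{kL},\qquad \xi=K^{-L/2}\le h^{-18},\qquad \beta=D^3/h .$$

**Modified streams.** Let $\mu$ assign a bias in $[-1,1]$ to every triple $(r,p,c)$. The *$\mu$-stream* has the same inputs and base labels as the true stream. Its routed labels are $b\,\chi_u(z^L)$, where $b$ is an independent sign with mean $\mu_{r,p,c}$.

Let $\mathbf e_{r,p}(w)$ be the vector that equals $w$ on the coordinates $(r,p,\cdot)$ and zero elsewhere. Define

$$\mu^{(r)}=\gamma\sum_{i=0}^r\mathbf e_{i,x_{i-1}}(x_i),\qquad\mu^{(-1)}=0 .$$

The true stream is the $\mu^{(R)}$-stream, and $\mu^{(r)}$ depends only on $x_0,\dots,x_r$.

**Uploads as a Markov chain.** A *configuration* is a pair (time, state) or the symbol $\bot$. Start the client side from a configuration $V_0$ and run it on the $\mu$-stream, without feedback, until time $T$. Let $V_q$ be its configuration at the $q$-th upload, or $\bot$ if there is none. For fixed $z$ and $\mu$, the sequence $(V_q)$ is a Markov chain.

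**Standard facts.** Write $H^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$. Entropies and divergences are in bits.

- **(F1)** Let $\pi$ be a polynomial of degree at most $k$ with values in a finite-dimensional normed space. If $\|\pi\|\le1$ on $[0,1]$, then $\|\pi'(0)\|\le2k^2$. If $\|\pi\|\le1$ on $[-1,1]$, then its $i$-th coefficient has norm at most $ek^i$. For scalars, the first bound is Markov's inequality. The second follows from Cauchy's estimate, because Bernstein's ellipse bound gives $|\pi|\le e$ on the disc of radius $1/k$ [22]. Linear functionals give the vector case.
- **(F2)** $H$ is a metric, $H^2$ is jointly convex, $\mathrm{TV}\le H$, $H^2(P,Q)\le\|P-Q\|_1$, and $H^2\le\mathrm{KL}$.
- **(F3)** If two laws on $\Omega$ have total variation distance $\tau$, their entropies differ by at most $\tau\log_2|\Omega|+\tau\log_2(e/\tau)$. This follows from Fano's inequality for an optimal coupling.
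- **(F4)** For two Markov chains, $H^2$ between the laws of $(V_0,\dots,V_J)$ is at most the sum over $q=1,\dots,J$ of $H^2$ between the laws of $(V_{q-1},V_q)$ [23].

### B. Uploads Have Low Degree

**Lemma 1.** *For all but a $\xi$ fraction of $z$, the following holds for every $V_0$ and every $q\le T$. Let $P(\mu)$ be the law of $(V_{q-1},V_q)$. There is a vector-valued polynomial $\tilde P$ of degree less than $k$ such that $\|P(\mu)-\tilde P(\mu)\|_1\le\xi$ for every $\mu$ with entries in $[-1,1]$.*

*Proof.* A *level-$\ell$ observation with plaintext* $b\in\{\pm1\}$ is a pair $(u,\,b\chi_u(z^{\ell-1}))$ with uniform $u$. A base sample with level $\ell$ and index $j$ has plaintext $z^\ell_j$. A routed sample is an observation of level $L+1$.

A *program* is a deterministic machine with at most $K$ states, time-dependent transitions, a fixed initial state and a set of accepting states. An *$\ell$-test* is a program that reads at most $2^\ell$ base samples. Their levels, all at most $\ell$, and their indices are prescribed in advance, and their tokens are independent and uniform. Its acceptance probability is a function of $z^1,\dots,z^\ell$.

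Let $\mathcal V_\ell$ be the space of functions of $z^1,\dots,z^\ell$ that have degree at most $2k$ in $z^\ell$. Norms $\|\cdot\|_2$ refer to uniform $z$. Let $\eta_\ell$ be $K^{-6L}$ plus the largest distance from the acceptance probability of an $\ell$-test to $\mathcal V_\ell$. A $1$-test depends on at most two entries of $z^1$, so $\eta_1=K^{-6L}$.

**Truncating one level.** Let $\ell\le L$. Consider a program that reads at most $2^\ell$ observations. Each is either a prescribed base sample of level at most $\ell$, or a *new* observation of level $\ell+1$ with plaintext $b_i$. Let $f(z,b)$ be its acceptance probability, and let $\tilde f$ be the part of its multilinear expansion in $b$ that has degree less than $k$. We claim that

$$|\tilde f|\le K,\qquad |f-\tilde f|\le\mathrm{err}(z)\ \text{ for all }b,\qquad\|\mathrm{err}\|_2\le K^2\eta_\ell, \tag{2}$$

where $\mathrm{err}$ depends only on $z^1,\dots,z^\ell$.

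The first bound holds because $\tilde f$ has at most $2^{\ell k}\le K$ coefficients, each of absolute value at most $1$.

For the others, let $M_i^{u,y}$ be the transition matrix at position $i$. At a new position, the averaged transition matrix is $U_i+b_iW_i$, where

$$U_i=\mathbb E_{u,y}M_i^{u,y},\qquad W_i=\mathbb E_{u,y}\big[y\chi_u(z^\ell)M_i^{u,y}\big]$$

and $y$ is a uniform sign. At any other position, let $U_i$ be the averaged transition matrix.

Expand the product of these matrices. Group the monomials of degree at least $k$ by the set $S$ of their last $k$ positions. Within a group, the factors before $\min S$ sum to the actual distribution of the state at that time, which is a probability vector. Therefore

$$|f-\tilde f|\le\mathrm{err}(z):=\sum_{|S|=k}\sum_v|\varphi_{S,v}(z)|.$$

Here $\varphi_{S,v}$ is obtained by starting in state $v$ just before position $\min S$, applying $W_i$ for $i\in S$ and $U_i$ elsewhere, and summing over the accepting states. There are at most $K^2$ pairs $(S,v)$, so it suffices to prove $\|\varphi_{S,v}\|_2\le\eta_\ell$.

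Let $\mathbf u$ be the list of the $kt$ tokens at the positions in $S$. Then

$$\varphi_{S,v}=\mathbb E_{\mathbf u}\big[\chi_{\mathbf u}(z^\ell)\,\Gamma_{\mathbf u}(z)\big].$$

The function $\Gamma_{\mathbf u}$ is an average of acceptance probabilities of $\ell$-tests, each multiplied by a sign. These tests arise by hard-wiring the tokens and labels at all new positions. Let $\bar\Gamma_{\mathbf u}$ be the orthogonal projection of $\Gamma_{\mathbf u}$ onto $\mathcal V_\ell$. Then

$$\|\bar\Gamma_{\mathbf u}\|_2\le1,\qquad\|\Gamma_{\mathbf u}-\bar\Gamma_{\mathbf u}\|_2\le\eta_\ell-K^{-6L}.$$

For an independent copy $\mathbf u'$,

$$\big\|\mathbb E_{\mathbf u}\chi_{\mathbf u}\bar\Gamma_{\mathbf u}\big\|_2^2
=\mathbb E_{\mathbf u,\mathbf u'}\mathbb E_z\big[\chi_{\mathbf u}\chi_{\mathbf u'}\bar\Gamma_{\mathbf u}\bar\Gamma_{\mathbf u'}\big].$$

The inner expectation is at most $1$. Since $\bar\Gamma_{\mathbf u}\bar\Gamma_{\mathbf u'}$ has degree at most $4k$ in $z^\ell$, it vanishes unless at most $4k$ values occur an odd number of times among the $2kt$ tokens. In that event there are at most $kt+2k$ distinct values, so at least $kt/2$ tokens repeat an earlier one. This has probability at most

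$$2^{2kt}(2kt/m)^{kt/2}=2^{-2kt}=K^{-12L}.$$

The triangle inequality now gives $\|\varphi_{S,v}\|_2\le\eta_\ell$, which proves (2).

**Doubling the length.** Let $\ell<L$, and cut an $(\ell+1)$-test into two parts of length at most $2^\ell$. Its acceptance probability is $\sum_vf_vf'_v$, where $f_v$ is the probability that the first part ends in state $v$ and $f'_v$ is the probability that the second part accepts from $v$.

Apply (2) to both parts, with entries of $z^{\ell+1}$ as plaintexts. Then $\sum_v\tilde f_v\tilde f'_v\in\mathcal V_{\ell+1}$, and

$$|f_vf'_v-\tilde f_v\tilde f'_v|\le|f_v-\tilde f_v|+K|f'_v-\tilde f'_v|.$$

It follows that $\eta_{\ell+1}\le K^{-6L}+K(1+K)K^2\eta_\ell\le K^5\eta_\ell$. By induction,

$$\eta_L\le K^{-L-5}.$$

**Applying the bound to uploads.** A machine that records $(V_{q-1},V_q)$ stores the client state, a counter and two configurations. This takes at most $3(s+L+2)\le kL$ bits, by Assumption 1 and $k\ge36$.

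Condition on all parts of the inputs except the tokens. By Assumption 2, we may apply (2) with $\ell=L$ to each of the at most $K$ values of $(V_{q-1},V_q)$. Then average over the plaintexts and the conditioned inputs. Since $\tilde f$ is multilinear and the plaintexts are conditionally independent, its average is a polynomial in $\mu$ of degree less than $k$. The averaged error bound does not depend on $\mu$.

Sum these error bounds over the values of the pair, over $V_0$ and over $q$. There are at most $K^3$ terms, so the sum has expectation at most $K^5\eta_L\le\xi^2$ over $z$. It therefore exceeds $\xi$ with probability at most $\xi$. ∎

Call $z$ *good* if the conclusion of Lemma 1 holds. In the next two subsections we fix a good $z$, a configuration $V_0$ and an index $q$. The law $P(\mu)$ lives on a set $\Omega$ with $|\Omega|\le K$, and $\|\tilde P(\mu)\|_1\le2$.

### C. A Signal at an Independent Address

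**Lemma 2.** *Let $\mu$ vanish on stage $r$, and let $w\in\{\pm1\}^N$. For a uniform address $p$,*

$$\mathbb E_p\,H^2\big(P(\mu),\,P(\mu+\gamma\mathbf e_{r,p}(w))\big)\le\beta .$$

*Proof.* For a set $A$ of addresses, write $P_A=P(\mu+\gamma\sum_{p\in A}\mathbf e_{r,p}(w))$, and define $\tilde P_A$ in the same way.

**Bounding the average change.** Let $A_\lambda$ contain $A$, and contain every other address independently with probability $\lambda$. Then $\mathbb E\tilde P_{A_\lambda}$ is a polynomial in $\lambda$ of degree less than $k$, with norm at most $2$ on $[0,1]$. Its derivative at zero is $\sum_p(\tilde P_{A\cup\{p\}}-\tilde P_A)$. By (F1), every $A$ satisfies

$$\big\|\mathbb E_pP_{A\cup\{p\}}-P_A\big\|_1\le\frac{4k^2}h+2\xi\le\zeta:=\frac{5k^2}h. \tag{3}$$

**Bounding the information.** Draw independent uniform addresses $p_1,\dots,p_n$, and then draw $\omega\sim P_{\{p_1,\dots,p_n\}}$. Let $I_n$ be the mutual information between the addresses and $\omega$. In the experiment with $2n$ addresses, let $I'_n$ be the mutual information between the first $n$ of them and $\omega$. The two halves are independent and symmetric, so $I_{2n}\ge2I'_n$.

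Fix $p_1,\dots,p_n$. By $n$ applications of (3), the conditional laws of $\omega$ in the two experiments are within total variation distance $n\zeta/2$. The unconditional laws are then equally close. Since $n\zeta/2\ge1/h$, fact (F3) bounds each entropy difference by

$$\frac{n\zeta}2(kL+N+2)\le n\zeta kL .$$

Thus $I_n\le I'_n+2n\zeta kL$, which gives

$$\frac{I_n}n\le\frac{I_{2n}}{2n}+2\zeta kL .$$

Apply this for $n=1,2,4,\dots,h/2$, and use $I_h\le kL$. We obtain

$$I_1\le\frac{kL}h+2N\zeta kL\le\frac{11k^3L^2}h .$$

Let $\bar P=\mathbb E_pP_{\{p\}}$. By (F2), $\mathbb E_pH^2(P_{\{p\}},\bar P)\le I_1$. By (F2) and (3), $H^2(\bar P,P_\emptyset)\le\zeta$. Hence $\mathbb E_pH^2(P_{\{p\}},P_\emptyset)\le2I_1+2\zeta\le\beta$. ∎

### D. A Signal Whose Address Is Encoded in the Stream

Lemma 2 does not apply directly to the true signal of stage $r$, because its address $x_{r-1}$ also determines the biases of stage $r-1$. The next lemma controls this dependence.

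**Lemma 3.** *Assume $\beta\le1$. Let $0\le i\le R$, fix $x_0,\dots,x_{i-1}$, and let $x_i,\dots,x_R$ be independent and uniform. For $i\le r\le R$,*

$$\alpha_r:=\mathbb E\,H^2\big(P(\mu^{(r-1)}),P(\mu^{(r)})\big)\le4624\,h^\delta\,\beta^{\,1-2^{-(r-i)}} .$$

*Proof.* Let $r>i$. Condition on all blocks except $v=x_{r-1}$, which remains uniform on $\{\pm1\}^N$. Write

$$P_v=P(\mu^{(r-1)}),\qquad P_{v,p}=P\big(\mu^{(r-1)}+\gamma\mathbf e_{r,p}(x_r)\big),\qquad\Delta_p(v)=P_{v,p}-P_v .$$

Then $P(\mu^{(r)})=P_{v,v}$. Lemma 2 controls $\Delta_p(v)$ for independent $p$ and $v$, whereas we need the diagonal $p=v$. Define

$$Q=\mathbb E_vP_v,\qquad\rho_p=\mathbb E_v|\Delta_p(v)|,\qquad\alpha=\mathbb E_vH^2\big(P_v,P(\mu^{(r-2)})\big),$$

where absolute values are taken at each $\omega\in\Omega$.

**Bounding the diagonal by the average.** Let $\hat\Delta_p(S)$, $S\subseteq[N]$, be the Fourier coefficients of $v\mapsto\Delta_p(v)$. At each $\omega$ we have $|\hat\Delta_p(S)|\le\rho_p$. There are at most $h^{\delta/4}$ sets with $|S|\le\nu N$, by the entropy bound on binomial sums.

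For the larger sets, replace $P$ by $\tilde P$ in $\Delta_p(v)$, at a cost of $2\xi$ in norm. Then replace the strength $\gamma$ of the stage-$(r-1)$ signal by a variable $\lambda$. The result is a polynomial in $\lambda$ of degree less than $k$, with norm at most $4$ on $[-1,1]$. Its $n$-th coefficient has degree at most $n$ in $v$, and has norm at most $4ek^n$ by (F1). Since $k\gamma=2^{-2/\nu}\le1/16$, every $S$ with $|S|>\nu N$ satisfies

$$\|\hat\Delta_p(S)\|_1\le2\xi+\sum_{n\ge|S|}4e(k\gamma)^n\le14h^{-2}.$$

There are at most $h$ such sets. Evaluating the Fourier expansion at $v=p$ gives, at each $\omega$,

$$|\Delta_p(p)|\le h^{\delta/4}\rho_p+\sigma_p,\qquad\sigma_p\ge0,\qquad\|\sigma_p\|_1\le14/h\le\beta. \tag{4}$$

**Passing to Hellinger distance.** For $X,Y\ge0$, let $\psi(X,Y)=X^2/(X+Y)$, with $\psi(0,0)=0$. This function is jointly convex, homogeneous of degree one, and increasing in $X$. We use three inequalities, valid for nonnegative arguments and $C\ge1$:

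$$\tfrac14\psi(|Y'-Y|,Y)\le\big(\sqrt{Y'}-\sqrt Y\big)^2\le2\psi(|Y'-Y|,Y), \tag{5}$$

$$\psi(CX+X',Y)\le C^2\psi(X,Y)+X', \tag{6}$$

$$\psi(X,Y)\le4\psi(X,Z)+2\sqrt{\psi(X,Z)}\,\big|\sqrt Y-\sqrt Z\big|. \tag{7}$$

Inequality (5) holds because $(\sqrt Y+\sqrt{Y'})^2$ lies between $\frac12(Y+|Y'-Y|)$ and $4(Y+|Y'-Y|)$. Inequality (6) follows from subadditivity and $\psi(X',0)=X'$. In (7), the first term suffices when $Y\ge Z/4$. Otherwise $\sqrt Z\le2|\sqrt Y-\sqrt Z|$, and solving $X^2=\psi(X,Z)(X+Z)$ for $X$ gives

$$\psi(X,Y)\le X\le\psi(X,Z)+\sqrt{\psi(X,Z)\,Z}.$$

By convexity, (5), and Lemma 2 applied for each fixed $v$,

$$\mathbb E_p\sum_\omega\psi(\rho_p,Q)\le\mathbb E_{v,p}\sum_\omega\psi(|\Delta_p(v)|,P_v)\le4\beta .$$

The law $P(\mu^{(r-2)})$ does not depend on $v$. Convexity and the triangle inequality therefore give

$$\mathbb E_vH^2(P_v,Q)\le\mathbb E_{v,v'}H^2(P_v,P_{v'})\le4\alpha .$$

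Insert these two bounds into (7) and apply the Cauchy–Schwarz inequality:

$$\mathbb E_v\sum_\omega\psi(\rho_v,P_v)\le16\beta+8\sqrt{\beta\alpha}.$$

Combining this with (4), (5) and (6),

$$\mathbb E_vH^2(P_v,P_{v,v})\le2h^{\delta/2}\big(16\beta+8\sqrt{\beta\alpha}\big)+2\beta .$$

**Solving the recursion.** Average over the conditioned blocks. Since $\mathbb E\alpha=\alpha_{r-1}$, Jensen's inequality gives

$$\alpha_r\le\Lambda\big(\beta+\sqrt{\beta\alpha_{r-1}}\big),\qquad\Lambda=34h^{\delta/2}.$$

We have $\alpha_i\le2\le4\Lambda^2$. If $\alpha_{r-1}\le4\Lambda^2\beta^{1-2^{-n}}$, then $\beta\le1$ implies

$$\alpha_r\le\Lambda\beta+2\Lambda^2\beta^{1-2^{-n-1}}\le4\Lambda^2\beta^{1-2^{-n-1}}.$$

The lemma follows by induction, as $4\Lambda^2=4624h^\delta$. ∎

### E. Removing the Signals Phase by Phase

**A view independent of $x_R$ cannot succeed.** The inputs with stage $R$ and address $x_{R-1}$ have probability $1/(2(R+1)h)$. Replacing $x_R$ by $-x_R$ therefore moves $f^*$ by exactly $2\sqrt\varepsilon$ in $L^2$. No predictor has excess risk below $\varepsilon$ for both targets. Hence the success probability is at most $1/2$ whenever the conditional law of the server's view, given the target, does not depend on $x_R$.

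In particular $J\ge1$, which proves (1) when $\beta>1$. Assume from now on that $\beta\le1$.

**The ideal experiment.** For $n=0,\dots,F$, let *phase $n$* be the part of the execution during which exactly $n$ feedback messages have been received. A phase can be generated by drawing the chain $(V_1,\dots,V_J)$ from its initial configuration and keeping the prefix up to the server's reply or the end of the protocol. This gives the correct law because later samples are fresh. We enforce the limits $J$ and $F$ in all experiments.

In the *ideal experiment*, phase $n$ uses the $\mu^{((n+1)g-1)}$-stream in place of the true stream. Since $(F+1)g\le R$, no phase depends on $x_R$. The ideal success probability is thus at most $1/2$.

**Comparing the experiments.** Replace true phases by ideal ones in the order $n=0,1,\dots,F$, and compare the joint laws of the target and the server's view. Bad values of $z$ contribute at most $\xi$ in total, so fix a good $z$.

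When phase $n$ is replaced, all earlier phases are already ideal. Put $i=ng$, and condition on $x_0,\dots,x_{i-1}$ and on the history before phase $n$. This fixes $V_0$ and leaves $x_i,\dots,x_R$ independent and uniform. Lemma 1 holds for all initial configurations at once, so Lemma 3 applies even though $V_0$ may depend on $z$.

We pass from $\mu^{(R)}$ to $\mu^{(i+g-1)}$ by removing the signals $r=R,R-1,\dots,i+g$ in turn. For each such $r$ and each $q\le J$, Lemma 3 bounds the expected squared Hellinger distance between the two laws of $(V_{q-1},V_q)$ by

$$\bar\alpha=4624\,D^3\,h^{-(1-2^{-g}-\delta)}.$$

By (F4), (F2) and Jensen's inequality, each removal changes the law of the whole chain by at most $\sqrt{J\bar\alpha}$ in expected total variation. Given the target and the history, the later phases are generated in the same way before and after the removal, so they do not increase this distance.

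There are at most $R$ phases and at most $R$ removals in each. Consequently,

$$\frac23\le\frac12+\xi+R^2\sqrt{J\bar\alpha}.$$

Since $\xi\le1/42$, we get $J\ge1/(49R^4\bar\alpha)$. Finally, $R\le k\le D/3072$ gives $49\cdot4624\,R^4\le D^4$, and (1) follows. ∎
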